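\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asm}{Assumption}[section]
\allowdisplaybreaks
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{Purely Online Meta-strategies with Optimal Guarantees\\ at Every Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner solves $T$ online convex tasks of $n$ rounds each, with $\Gamma$-Lipschitz losses on a ball of radius $C$. We learn the initialization and the constant step size of the online gradient algorithm (OGA) without storing any loss. The regret against every sequence of predictors with standard deviation $\sigma$ is at most $\sigma\Gamma\sqrt n\,T+11C\Gamma\sqrt{nT}$. The leading constant and the order of the remainder are optimal, and the same leading term is reached when $\Gamma$ is unknown. This improves the main theorem of Meunier and Alquier and answers two of their questions. A second strategy keeps this leading term and also adapts to unknown strong convexity or exp-concavity, which makes the regret per task logarithmic in $\sigma\sqrt n$. Lower bounds show that its rate is minimax in all the parameters.
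\end{abstract}

\section{Introduction}

A task with few observations leaves little time to tune a learning algorithm. When many such tasks arrive in sequence, the tuning can instead be learned across tasks. This is the aim of \emph{online meta-learning}: a \emph{within-task strategy} processes the observations of the current task, and a \emph{meta-strategy} chooses its parameters.

Meunier and Alquier~\cite{MA} learn the initialization and the step size of the online gradient algorithm (OGA) by minimizing its regret bound. Their main result \cite[Theorem 4.2]{MA} covers $T$ tasks of $n$ rounds, with convex $\Gamma$-Lipschitz losses on a ball of radius $C$. For a chosen $\beta>0$, the regret against any predictors $\theta_1,\dots,\theta_T$ with standard deviation $\sigma$ is at most
\begin{equation}\label{eq:MA}
\mathcal C(\beta,\Gamma,C)\left[\sigma\sqrt n\,T+n^{1-\beta}T+n^{1\vee2\beta}\sqrt T\right].
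\end{equation}
This bound is linear in $T$ even when $\sigma=0$, and the method stores the losses of the current task. They ask whether a \emph{purely online} method, which avoids this storage, can learn the step size with guarantees. They also ask how to calibrate $\Gamma$ automatically.

In this paper we improve~\eqref{eq:MA} in two stages. First, under the same assumptions and with the same within-task strategy, a purely online meta-strategy has regret at most
\begin{equation}\label{eq:intro1}
\sigma\Gamma\sqrt n\,T+11\,C\Gamma\sqrt{nT}.
\end{equation}
It adapts to the size of the observed gradients, and a variant does not use $\Gamma$ at all (Theorem~\ref{thm:main}). Second, we give a strategy that satisfies~\eqref{eq:intro1} with $15$ in place of $11$, and whose regret on curved losses is of order
\begin{equation}\label{eq:intro2}
TK\log\left(1+\frac{\sigma\Gamma\sqrt n}{K}\right)+K\log\left(1+\frac{C\Gamma\sqrt{nT}}{K}\right)
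\end{equation}
(Theorem~\ref{thm:curved}). Here $K$ is of order $\Gamma^2/\mu$ for $\mu$-strongly convex losses, and of order $d(1/\nu+C\Gamma)$ for $\nu$-exp-concave losses in dimension $d$. The strategy knows neither $K$ nor $\sigma$. We prove that~\eqref{eq:intro2} is the minimax rate, and we identify the leading constant when the curvature is small (Theorem~\ref{thm:lower}).

\subsection{Related works}

We first discuss methods that, as in~\cite{MA}, freeze the tuning parameters during each task. The method of~\cite{Denevi19} is purely online, but it does not learn the step size. Both parameters are learned in~\cite{Khodak}, with regret
\[
\tilde O\big(\sqrt n\,[\sigma T+\min\{(1+1/\sigma)\sqrt T,\,T^{3/4}\}]\big).
\]
There the predictors must be the minimizers of the tasks. These minimizers are computed by the learner, unless a growth condition is assumed.

Faster rates are known when the shared parameter moves at every round. Multitask mirror descent~\cite{MTOMD} reaches the order of~\eqref{eq:intro1} when $\sigma$ is known, with a lower bound that matches up to a constant factor. For unknown $\sigma$, it aggregates $T$ copies of the algorithm, at an additional cost of order $\sqrt{nT\log T}$. The coin-betting method of~\cite{Denevi20} reaches this order up to logarithmic factors. It replaces $\sigma$ by the mean distance to a center, which is better when a few tasks are outliers. Both methods use $\Gamma$. Thus the order of~\eqref{eq:intro1} is not new for unrestricted learners. What is new is to reach it with constant-step OGA and frozen parameters, for all $\sigma$ at once, with no logarithm and with the optimal leading constant.

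For strongly convex and exp-concave losses, a remark in~\cite{MTOMD} explains that a direct adaptation of the single-task analysis shows no gain from task similarity. The closest positive result that we know is in~\cite{HT}. It bounds the log-loss regret of Bayesian prediction in generalized linear models, for a hierarchical Gaussian prior with fixed variances. We use the same prior. Our result covers general curved losses, adapts to the variance and to the curvature, and comes with lower bounds.

Several ingredients are borrowed. Our update of the initialization is that of Reptile~\cite{Reptile}. Our step size is read from a stack of debts, in the spirit of the virtual queues of Lyapunov optimization~\cite{Neely}; to our knowledge, this rule and its analysis are new. The second strategy follows the multiple-learning-rate design of MetaGrad and Maler~\cite{MetaGrad,Maler}. It uses the aggregation rule of~\cite{GSvE} and online Newton steps~\cite{HAK,HEK}. Our lower bound extends the single-task construction of~\cite{ABRT}.

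\subsection{Organization of the paper}

Section~\ref{sec:not} fixes the setting. Section~\ref{sec:alg} defines the two strategies and states their general regret bounds. Section~\ref{sec:oga} applies the first one to Lipschitz losses. Section~\ref{sec:curved} applies the second one to curved losses and gives the lower bounds. All the proofs are in Section~\ref{sec:proofs}.

\section{Notations and preliminaries}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A^2=u^\top Au$, $z_+=\max(z,0)$ and $\log_+z=(\log z)_+$. The decision set is $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le C\}$, and $\Pi_\Theta$ is the projection on it. At round $i\le n$ of task $t\le T$, the learner chooses $\theta_{t,i}\in\Theta$, suffers $\ell_{t,i}(\theta_{t,i})$, and observes a subgradient $g_{t,i}$ of $\ell_{t,i}$ at $\theta_{t,i}$.

\begin{asm}\label{asm:lip}
Each $\ell_{t,i}$ is convex and $\Gamma$-Lipschitz on $\Theta$.
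\end{asm}

Subgradients of norm at most $\Gamma$ then exist everywhere on $\Theta$, and we always use such subgradients. For $\theta_1^T=(\theta_1,\dots,\theta_T)\in\Theta^T$, put
\[
\bar\theta=\frac1T\sum_{t=1}^T\theta_t,\qquad
\sigma=\sigma(\theta_1^T)=\sqrt{\frac1T\sum_{t=1}^T\|\theta_t-\bar\theta\|^2}\le C.
\]
By convexity, the regret is at most its linearization:
\[
R(\theta_1^T):=\sum_{t,i}[\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(\theta_t)]
\le\sum_{t,i}\langle g_{t,i},\theta_{t,i}-\theta_t\rangle=:\tilde R(\theta_1^T).
\]
We set $v_t=\sum_{i=1}^n\|g_{t,i}\|^2$ and $V=\sum_{t=1}^Tv_t$.

Curvature comes in two types. For $\mu\ge0$, define
\[
\text{type S: } H(g)=\mu I,\ D=1;\qquad\qquad
\text{type E: } H(g)=\mu gg^\top/\Gamma^2,\ D=d.
\]
For both types, put
\begin{equation}\label{eq:K}
K=D\Gamma^2/\mu,\qquad \kappa=\mu C/\Gamma.
\end{equation}

\begin{asm}\label{asm:curv}
For one of the two types and some $\mu\ge0$ with $\kappa\le1/4$, every loss $\ell=\ell_{t,i}$ satisfies
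\[
\ell(u)\ge\ell(\theta)+\langle g,u-\theta\rangle+\tfrac12\|u-\theta\|^2_{H(g)}
\]
for all $u,\theta\in\Theta$, where $g$ is the subgradient used at $\theta$.
\end{asm}

For $\mu=0$ this is just convexity. Strongly convex losses are of type S, after decreasing $\mu$ if needed. Differentiable losses such that $e^{-\nu\ell}$ is concave are of type E with $K=2d\max(1/\nu,8C\Gamma)$, by \cite[Lemma 3]{HAK}.

\section{Meta-learning algorithms}\label{sec:alg}

\subsection{The stack meta-strategy}

Here task $t$ is solved by OGA with parameters $(\vartheta_t,\gamma_t)$ chosen before the task:
\begin{equation}\label{eq:oga}
\theta_{t,1}=\vartheta_t,\qquad\theta_{t,i+1}=\Pi_\Theta[\theta_{t,i}-\gamma_tg_{t,i}],\quad 1\le i\le n.
\end{equation}
The meta-strategy only receives $\theta_{t,n+1}$ and $v_t$. It computes
\[
G_t=(\vartheta_t-\theta_{t,n+1})/\gamma_t,\qquad a_t=\|G_t\|^2.
\]
If no projection occurs, then $a_t-v_t=2\sum_{i<j}\langle g_{t,i},g_{t,j}\rangle$. So $a_t>v_t$ indicates aligned gradients, which call for a larger step.

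We treat $a_t$ as a \emph{debt} and $v_t$ as an \emph{income}. At the end of task $t$, debt $t$ is created. The income $v_t$ is then spent on the unpaid debts, \emph{most recent first}. Any income left when all debts are paid is discarded. Let $p_{j,t}\in[0,a_j]$ be the part of debt $j$ paid by the end of task $t$. We call debt $j$ \emph{open} as long as $p_{j,t}<a_j$.

Fix $\alpha,w>0$. Define the height of the stack of open debts by $h_1=0$ and
\begin{equation}
h_{t+1}=\sum_{j\le t:\ p_{j,t}<a_j}\rho_j(p_{j,t}),\qquad\text{where }\rho_j(p)=\sqrt{\frac{w+a_j}{w+p}}.
\end{equation}
The \emph{stack meta-strategy} (SMS) starts from $\vartheta_1=0$ and uses
\begin{equation}
\gamma_t=\alpha(3+h_t),\qquad\vartheta_{t+1}=\vartheta_t-\alpha G_t.
\end{equation}
Since $\alpha\le\gamma_t$, the point $\vartheta_{t+1}$ lies between $\vartheta_t$ and $\theta_{t,n+1}$, hence in $\Theta$.

It suffices to store the three numbers $(h_j,a_j,p_{j,t})$ for each open debt, because $h_{t+1}=h_j+\rho_j(p_{j,t})$ for the most recent one. Each debt enters and leaves the stack at most once. The amortized cost of a meta-update is therefore $O(d)$.

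\subsection{The universal meta-strategy}

Number the rounds $k=1,\dots,N=nT$. Let $t(k)$, $\hat\theta_k$ and $g_k$ be the task, the learner's decision and the subgradient at round $k$. The second strategy aggregates experts, all of which receive $(\hat\theta_k,g_k)$.

A \emph{Newton expert} is given by a type and two numbers $K,x>0$. These determine $\mu$ and $\kappa$ by~\eqref{eq:K}, and $H_k=H(g_k)$. The expert uses the surrogate losses
\[
q_k(u)=\langle g_k,u-\hat\theta_k\rangle+\tfrac12\|u-\hat\theta_k\|_{H_k}^2.
\]
For $U=(\vartheta,\delta_1,\dots,\delta_T)\in(\mathbb R^d)^{T+1}$, let $P_kU=\vartheta+\delta_{t(k)}$. Starting from $\tilde U_1=0$ and
\[
A_0=\mathrm{diag}\left(\frac K{C^2}I,\frac{n\Gamma^2}{Kx}I,\dots,\frac{n\Gamma^2}{Kx}I\right),
\]
the expert proposes $\phi_k=P_kU_k$, where
\begin{gather*}
U_k=\argmin_{U:\,P_kU\in\Theta}\|U-\tilde U_k\|_{A_{k-1}},\\
A_k=A_{k-1}+P_k^\top H_kP_k,\qquad
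\tilde U_{k+1}=U_k-A_k^{-1}P_k^\top\nabla q_k(\phi_k).
\end{gather*}

This needs only $O(d^2)$ memory. Indeed, put $S=P_kA_{k-1}^{-1}P_k^\top$. Then $\phi_k$ is the projection of $P_k\tilde U_k$ on $\Theta$ for $\|\cdot\|_{S^{-1}}$, and $U_k=\tilde U_k+A_{k-1}^{-1}P_k^\top S^{-1}(\phi_k-P_k\tilde U_k)$. By this formula and Woodbury's identity, task $t$ only requires the blocks $(\vartheta,\delta_t)$ of $U$ and of $A^{-1}$. The blocks of future tasks keep their initial values.

Fix $\varepsilon\in(0,1]$. The \emph{universal meta-strategy} (UMS) uses the following experts $e$, each with a prior weight $\pi_e$ and a rate $\eta_e$.
\begin{itemize}
\item Expert $0$ is OGA with SMS, run on the linear losses $\langle g_k,\cdot\rangle$ with $w=n\Gamma^2$ and $\alpha=2C/\sqrt{wT}$. It has $\pi_0=1/2$ and $\eta_0=1/(4C\Gamma\sqrt N)$.
\item For both types and all integers $0\le l,j\le\lceil\log_{1+\varepsilon}N\rceil$, take the Newton expert with
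\[
K=C\Gamma\sqrt N(1+\varepsilon)^{-l},\qquad x=(1+\varepsilon)^j/T,
\]
provided that its $\kappa$ is at most $1/4$. It has $\pi_e=\varepsilon^2(1+\varepsilon)^{-l-j}/16$ and $\eta_e=\mu/(2\Gamma^2)$.
\end{itemize}
Note that $\sum_e\pi_e\le1$. With $r_k^e=\langle g_k,\hat\theta_k-\phi_k^e\rangle$, the learner plays
\begin{equation}\label{eq:master}
\hat\theta_k=\frac{\sum_e\eta_eW_k^e\phi_k^e}{\sum_e\eta_eW_k^e},\qquad W_k^e=\pi_e\prod_{k'<k}(1+\eta_er_{k'}^e).
\end{equation}
Thus UMS has $O(\varepsilon^{-2}\log^2(2N))$ experts, uses one subgradient per round, and stores no loss.

\subsection{Regret analysis}

\begin{prop}\label{prop:sms}
Run OGA with SMS, and assume that $v_t\le w$ for all $t\le T$. For all $\vartheta,\theta_1,\dots,\theta_T\in\Theta$ and all $\gamma>0$,
\[
\tilde R(\theta_1^T)\le\sum_{t=1}^T\left[\frac{\|\theta_t-\vartheta\|^2}{2\gamma}+\frac{\gamma v_t}2\right]
+2\alpha wT+\frac{C^2}\alpha\left[14+2\log_+\frac{\gamma\sqrt w}C\right].
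\]
\end{prop}

\begin{prop}\label{prop:ums}
Run UMS under Assumption~\ref{asm:lip}. For each of its Newton experts $e$, with parameters $K,x,\kappa,H_k$, and for all $\theta_1^T\in\Theta^T$,
\begin{multline*}
\tilde R(\theta_1^T)-\frac12\sum_{k=1}^N\|\hat\theta_k-\theta_{t(k)}\|^2_{H_k}
\le\frac{T\sigma^2\Gamma^2n}{2Kx}+\frac K2+2K\log\frac1{\pi_e}\\
+(1+2\kappa)^2\frac K2\left[T\log(1+x)+\log\left(1+\frac{C^2\Gamma^2N}{K^2}\right)\right].
\end{multline*}
\end{prop}

\section{Example: learning the initialization and the step size}\label{sec:oga}

\subsection{Explicit meta-regret bound}

When $\Gamma$ is unknown, we use \emph{SMS with restarts}. It keeps a guess $\hat\Gamma$, initially $0$. While $\hat\Gamma=0$, it uses $(\vartheta_t,\gamma_t)=(0,1)$. After any task with $v_t>n\hat\Gamma^2$, it sets $\hat\Gamma=2\sqrt{v_t/n}$ and starts SMS afresh with $w=n\hat\Gamma^2$ and $\alpha=2C/\sqrt{wT}$.

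\begin{thm}\label{thm:main}
Under Assumption~\ref{asm:lip}, the following bounds hold for all $\theta_1^T\in\Theta^T$ and all $\Gamma'\in(0,\Gamma]$ such that $V\le nT\Gamma'^2$. In particular, they hold for $\Gamma'=\Gamma$.
\begin{enumerate}
\item[(i)] OGA with SMS, for $w=n\Gamma^2$ and $\alpha=2C/\sqrt{wT}$, satisfies
\[
R(\theta_1^T)\le\sigma\Gamma'\sqrt n\,T+C\Gamma\sqrt{nT}\left(11+\log\frac\Gamma{\Gamma'}\right).
\]
\item[(ii)] OGA with SMS with restarts, which does not know $\Gamma$, satisfies
\[
R(\theta_1^T)\le\sigma\Gamma'\sqrt n\,T+4C\Gamma\sqrt{nT}\left(12+\log\frac\Gamma{\Gamma'}\right)+4C\Gamma n.
\]
\end{enumerate}
\end{thm}

Compared with~\eqref{eq:MA}, the term $n^{1-\beta}T$ disappears and $n^{1\vee2\beta}\sqrt T$ becomes $\sqrt{nT}$. Learning in isolation guarantees $C\Gamma\sqrt n\,T$, and (i) multiplies this by $\sigma/C+11/\sqrt T$. A gain is thus guaranteed after a number of tasks that does not depend on $n$. For $\sigma=0$, we recover the rate of a single task with $nT$ rounds.

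The smallest admissible $\Gamma'$ is the root mean square of the observed gradient norms. A loose Lipschitz constant therefore affects only the remainder.

\subsection{Special case: quadratic loss}\label{sec:quad}

Let $\ell_{t,i}(\theta)=(y_{t,i}-\langle x_{t,i},\theta\rangle)^2$ with $|y_{t,i}|\le c$ and $\|x_{t,i}\|\le b$, so that $\Gamma=2b(c+bC)$. Put $L=\sum_{t,i}\ell_{t,i}(\theta_t)$. Then $V\le4b^2(L+R(\theta_1^T))$. With the tuning of (i), apply Proposition~\ref{prop:sms} to $\vartheta=\bar\theta$ and $1/\gamma=\max(4b^2,2b\sqrt{L/T}/\sigma)$, and rearrange. We obtain
\[
R(\theta_1^T)\le4b\sigma\sqrt{TL}+4b^2\sigma^2T+2C\Gamma\sqrt{nT}\left(11+\log_+\frac{\Gamma\sqrt n}{4b^2C}\right).
\]
For noiseless tasks, $L=0$ and the leading term no longer depends on $n$.

\subsection{Limits of constant-step OGA}

The next result shows that the term $C\Gamma n$ in (ii) is necessary. It also shows that~\eqref{eq:oga} must be abandoned in order to improve on $\sigma\sqrt n\,T$ for curved losses.

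\begin{prop}\label{prop:limits}
Let $d=1$ and $n\ge2$. Consider any deterministic meta-strategy for~\eqref{eq:oga}, with steps $\gamma_t>0$.
\begin{enumerate}
\item[(i)] If $\gamma_1$ does not depend on $\Gamma$, then for every $\Gamma\ge C/\gamma_1$ there are convex $\Gamma$-Lipschitz losses and predictors with $\sigma=0$ and $R(\theta_1^T)\ge C\Gamma n/12$.
\item[(ii)] For $0<s\le C/2$ and $0\le\mu\le\Gamma/(4C)$, there are $\mu$-strongly convex $\Gamma$-Lipschitz losses and predictors with $\sigma\le s$ and $R(\theta_1^T)\ge s\Gamma\sqrt n\,T/12$.
\end{enumerate}
\end{prop}

\section{Second example: learning the curvature}\label{sec:curved}

\subsection{Explicit meta-regret bound}

For $z\ge0$, define
\begin{equation}\label{eq:psi}
\psi(z)=\inf_{x>0}\frac12\left[\frac{z^2}x+\log(1+x)\right]
=\operatorname{arsinh}\frac z2+\frac z{z+\sqrt{z^2+4}}.
\end{equation}
For $z>0$, the minimizer is $x^*=z(z+\sqrt{z^2+4})/2\le z+z^2$. Since $\psi'(z)=2/(z+\sqrt{z^2+4})$, the function $\psi$ is increasing and concave, and
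\begin{equation}\label{eq:psibounds}
\log(1+z)\le\psi(z)\le2\log(1+z/2)\le z.
\end{equation}
Put $\Psi(B)=K\psi(B/K)$. When $\mu=0$, put $\Psi(B)=B$.

\begin{thm}\label{thm:curved}
Under Assumption~\ref{asm:lip}, UMS satisfies, for all $\theta_1^T\in\Theta^T$,
\begin{equation}\label{eq:ums1}
R(\theta_1^T)\le\sigma\Gamma\sqrt n\,T+15\,C\Gamma\sqrt{nT}.
\end{equation}
If Assumption~\ref{asm:curv} also holds, with an unknown type and an unknown $\mu>0$, then
\begin{multline}\label{eq:ums2}
R(\theta_1^T)\le(1+\varepsilon)^2(1+2\kappa)^2\,T\,\Psi(\sigma\Gamma\sqrt n)\\
+\left(42+12\log\frac1\varepsilon\right)K\log\left(1+\frac{C\Gamma\sqrt{nT}+\sigma\Gamma\sqrt n\,T}K\right).
\end{multline}
\end{thm}

Take $\varepsilon=1$. By~\eqref{eq:psibounds} and the subadditivity of $u\mapsto\log(1+u)$, the bound~\eqref{eq:ums2} is at most a universal constant times~\eqref{eq:intro2}. In isolation, each task costs $K\log(1+C\Gamma\sqrt n/K)$ up to a constant. Meta-learning therefore replaces $C$ by $\sigma$ in the leading term, at every curvature.

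For example, the quadratic loss of Subsection~\ref{sec:quad} is of type E with $\mu=b^2/2$ and $K=8d(c+bC)^2$. Even with noise, the cost per task is then logarithmic in $n$. The total regret against a common predictor is logarithmic in $nT$.

\subsection{Lower bounds}

Fix a type and $\mu\ge0$ with $\kappa\le1/4$. For $s\in[0,C]$, let $R^*(s)=\inf\sup\mathbb E\,R(\theta_1^T)$. The supremum is over losses satisfying Assumptions~\ref{asm:lip} and~\ref{asm:curv}, and over predictors with $\sigma\le s$. The infimum is over all learners. They may be randomized, know all the parameters, and observe each loss function entirely after playing.

\begin{thm}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For both types and all $d,n,T\ge1$,
\[
R^*(s)\ge\tfrac1{32}\left[T\Psi(s\Gamma\sqrt n)+\Psi(C\Gamma\sqrt{nT})\right].
\]
\item[(ii)] For type S, including $\mu=0$, and $d\ge2$,
\[
R^*(s)\ge(1-2\kappa)^2\max\left\{T\Psi(s\Gamma\sqrt n),\ \Psi(C\Gamma\sqrt{nT})\right\}.
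\]
\item[(iii)] For both types, all $d\ge1$ and $s<C/2$,
\[
\liminf_{T\to\infty}\frac{R^*(s)}T\ge(1-2\kappa)^2\left(1-\frac{s^2}{(C-s)^2}\right)\Psi(s\Gamma\sqrt n).
\]
\end{enumerate}
\end{thm}

By (i), the rate~\eqref{eq:intro2} is minimax up to universal constants. By (ii) with $\mu=0$, no learner can improve the leading constant in~\eqref{eq:intro1}, or divide its remainder by more than $11$.

For large $T$, the optimal regret per task is $\Psi(s\Gamma\sqrt n)$, up to a factor $1+O(\kappa)$ in case (ii) and $1+O(\kappa+s^2/C^2)$ in case (iii). These factors do not depend on $n$. So, when they are close to $1$, the function $\psi$ describes the whole transition from $\sqrt n$ to $\log n$.

\section{Proofs}\label{sec:proofs}

We begin with the key property of the stack. Write $p_j=p_{j,T}$.

\begin{lemma}\label{lem:stack}
If $v_t\le w$ for all $t$, then $\sum_{t=1}^Tp_t\le V$ and
\[
\sum_{t=1}^Th_tv_t\le\sum_{t=1}^T\left[(1+h_t)p_t+a_t+w\right].
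\]
\end{lemma}

\noindent{\it Proof:} the first claim holds because all payments come from the income.

Once a debt is created, its contribution to the height never increases. Suppose that debt $j$ receives a payment at the end of task $t$. All later debts are then closed, and the earlier ones contribute at most $h_j$. Hence
\[
h_{t+1}\le h_j+\rho_j(p)\qquad\text{for all }0\le p\le p_{j,t}.
\]
If some income is discarded at the end of task $t$, then $h_{t+1}=0$. In all cases, with $p_{j,j-1}=0$,
\[
h_{t+1}v_t=h_{t+1}\sum_{j\le t}(p_{j,t}-p_{j,t-1})\le\sum_{j\le t}\int_{p_{j,t-1}}^{p_{j,t}}[h_j+\rho_j(p)]\,\mathrm dp.
\]
Summing over $t$ and integrating gives
\begin{equation}\label{eq:stack1}
\sum_th_{t+1}v_t\le\sum_j\left[h_jp_j+2\sqrt{(w+a_j)(w+p_j)}-2\sqrt{w(w+a_j)}\right].
\end{equation}
Next, $h_1=0\le h_{T+1}$ and $h_{t+1}-h_t\le\rho_t(0)$. Therefore
\begin{equation}\label{eq:stack2}
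\sum_t(h_t-h_{t+1})v_t\le w\sum_t(h_t-h_{t+1})_+\le w\sum_t(h_{t+1}-h_t)_+\le\sum_t\sqrt{w(w+a_t)}.
\end{equation}
Add~\eqref{eq:stack1} and~\eqref{eq:stack2}. Conclude with $2\sqrt{(w+a_j)(w+p_j)}\le2w+a_j+p_j$ and $\sqrt{w(w+a_j)}\ge w$. $\square$

\medskip
\noindent{\it Proof of Proposition~\ref{prop:sms}:} we first reduce the problem to the debts that are still open at the end. As $\Pi_\Theta$ is nonexpansive,
\[
2\gamma_t\langle g_{t,i},\theta_{t,i}-\theta_t\rangle\le\|\theta_{t,i}-\theta_t\|^2-\|\theta_{t,i+1}-\theta_t\|^2+\gamma_t^2\|g_{t,i}\|^2.
\]
Sum over $i$ and substitute $\theta_{t,n+1}=\vartheta_t-\gamma_tG_t$ to get
\[
\sum_i\langle g_{t,i},\theta_{t,i}-\theta_t\rangle\le\langle G_t,\vartheta_t-\theta_t\rangle+\frac{\gamma_t}2(v_t-a_t).
\]
The same telescoping for the update of $\vartheta_t$ gives
\[
\sum_t\langle G_t,\vartheta_t-\vartheta\rangle\le\frac{C^2}{2\alpha}+\frac\alpha2\sum_ta_t.
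\]
Put $r_t=\|\theta_t-\vartheta\|\le2C$ and $s_t=\alpha(1+h_t)$. By the last two displays, $\gamma_t=\alpha(3+h_t)$ and Lemma~\ref{lem:stack},
\begin{align*}
\tilde R(\theta_1^T)&\le\frac{C^2}{2\alpha}+\sum_tr_t\sqrt{a_t}+\frac\alpha2\sum_t\left[(3+h_t)v_t-(2+h_t)a_t\right]\\
&\le\frac{C^2}{2\alpha}+\frac\alpha2(3V+wT)+\sum_t\left[r_t\sqrt{a_t}-\frac{s_t}2(a_t-p_t)\right].
\end{align*}
Use $V\le wT$ and add $\frac\gamma2(V-\sum_tp_t)\ge0$. This gives
\begin{equation}\label{eq:reduce}
\tilde R(\theta_1^T)\le\sum_t\left[\frac{r_t^2}{2\gamma}+\frac{\gamma v_t}2\right]+2\alpha wT+\frac{C^2}{2\alpha}+\sum_tE_t,
\end{equation}
where
\[
E_t=r_t\sqrt{a_t}-\frac{r_t^2}{2\gamma}-\frac{\gamma p_t+s_t(a_t-p_t)}2.
\]
If $p_t=a_t$ or $s_t\ge\gamma$, then $E_t\le r_t\sqrt{a_t}-r_t^2/(2\gamma)-\gamma a_t/2\le0$.

Let $t_1<\dots<t_J$ be the debts that are open after task $T$, and put $\varrho_k=\rho_{t_k}(p_{t_k})\ge1$. From the creation of debt $t_k$ onwards, no earlier debt receives a payment. Thus $h_{t_k}=\varrho_1+\dots+\varrho_{k-1}$. In other words, $s_{t_k}=u_k$, where
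\[
u_1=\alpha,\qquad u_{k+1}=u_k+\alpha\varrho_k\quad(1\le k\le J).
\]
Let $\tau=\min(\gamma,C/\sqrt w)$. Two ranges of $u_k$ remain to be considered.

\emph{Indices with $\tau\le u_k<\gamma$.} Here $E_{t_k}\le2C\sqrt{a_{t_k}}-u_ka_{t_k}/2\le2C^2/u_k$. The $u_k$ are at least $\alpha$ and are spaced by at least $\alpha$. Comparing all terms but the first with an integral, these indices contribute at most
\begin{equation}\label{eq:high}
\frac{2C^2}\alpha\left(1+\log\frac\gamma\tau\right)=\frac{2C^2}\alpha\left(1+\log_+\frac{\gamma\sqrt w}C\right).
\end{equation}

\emph{Indices with $u_k<\tau$.} Write $(a,p)=(a_{t_k},p_{t_k})$ and $\omega_k=\tau\varrho_k^{-2}+u_k(1-\varrho_k^{-2})$. Since $w+p=(w+a)\varrho_k^{-2}$,
\[
\gamma p+u_k(a-p)\ge\tau p+u_k(a-p)=\omega_k(w+a)-\tau w.
\]
It follows that
\[
E_{t_k}\le2C\sqrt{w+a}-\frac{\omega_k(w+a)}2+\frac{\tau w}2\le\frac{2C^2}{\omega_k}+\frac{\tau w}2.
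\]
As $u_k\ge k\alpha$, there are at most $\tau/\alpha$ such indices. So the terms $\tau w/2$ sum to at most $C^2/(2\alpha)$.

To sum $1/\omega_k$, note that $\omega_k\ge u_k$ and $\omega_k\ge\tau\varrho_k^{-2}$, hence also $\omega_k\ge\sqrt{u_k\tau}/\varrho_k$. Along the indices with $u_{k+1}>2u_k$, the values $u_k$ at least double. For these indices, $\sum1/\omega_k\le\sum1/u_k\le2/\alpha$. For the indices with $u_{k+1}\le2u_k$,
\[
\frac1{\omega_k}\le\frac{u_{k+1}-u_k}{\alpha\sqrt{u_k\tau}}\le\frac{(1+\sqrt2)(\sqrt{u_{k+1}}-\sqrt{u_k})}{\alpha\sqrt\tau}.
\]
Their intervals $[\sqrt{u_k},\sqrt{u_{k+1}})$ are disjoint and lie in $[0,\sqrt{2\tau}]$, so these terms sum to at most $(2+\sqrt2)/\alpha$. Altogether, the indices with $u_k<\tau$ contribute at most
\begin{equation}\label{eq:low}
\frac{C^2}\alpha\left(\frac12+8+2\sqrt2\right).
\end{equation}
Insert~\eqref{eq:high} and~\eqref{eq:low} in~\eqref{eq:reduce}, and use $11+2\sqrt2<14$. $\square$

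\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}:} take $\vartheta=\bar\theta$ and $\gamma=\sigma/(\Gamma'\sqrt n)$. If $\sigma=0$, let $\gamma\to0$ instead. Then
\begin{equation}\label{eq:lead}
\sum_{t=1}^T\left[\frac{\|\theta_t-\bar\theta\|^2}{2\gamma}+\frac{\gamma v_t}2\right]\le\sigma\Gamma'\sqrt n\,T.
\end{equation}
Consider a run of at most $T$ tasks with $w=n\hat\Gamma^2$ and $\alpha=2C/\sqrt{wT}$. Since $\sigma\le C$, the other terms in Proposition~\ref{prop:sms} sum to at most
\begin{equation}\label{eq:rem}
C\hat\Gamma\sqrt{nT}\left[11+\log_+(\hat\Gamma/\Gamma')\right].
\end{equation}
With $\hat\Gamma=\Gamma$, this proves (i).

For (ii), the nonzero guesses at least double and never exceed $2\Gamma$, so their sum is at most $4\Gamma$. A task that triggers a restart has regret at most $2C\sqrt{nv_t}$, which is $Cn$ times the new guess. These tasks contribute at most $4C\Gamma n$. The tasks before the first trigger have zero subgradients, and hence nonpositive regret.

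Apply Proposition~\ref{prop:sms} to the remaining tasks of each run, always with the same $(\bar\theta,\gamma)$. The main terms are bounded together by~\eqref{eq:lead}. The remainders~\eqref{eq:rem} sum to at most $4C\Gamma\sqrt{nT}[11+\log(2\Gamma/\Gamma')]$. $\square$

\medskip
\noindent{\it Proof of Proposition~\ref{prop:limits}:} in task $t$, use at every round the loss
\[
\theta\mapsto\frac\Gamma2|\theta-\theta_t|+\frac\mu2(\theta-\theta_t)^2,\qquad|\theta_t|\le C/2,
\]
with subgradient $\Gamma/2$ at $\theta_t$. All subgradients have absolute value in $[\Gamma/2,\Gamma]$. Each step of OGA either has length at least $\gamma_t\Gamma/2$ or ends at $\pm C$. Therefore
\[
|\theta_{t,i}-\theta_t|+|\theta_{t,i+1}-\theta_t|\ge\tfrac12\min(\gamma_t\Gamma,C).
\]
There are $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of consecutive rounds. So the regret of the task is at least $n\Gamma\min(\gamma_t\Gamma,C)/12$. Taking $\mu=0$ and all $\theta_t=0$ proves (i).

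For (ii), choose $\theta_t=\pm s$ with $|\vartheta_t-\theta_t|\ge s$. If $\gamma_t\Gamma\ge s/\sqrt n$, the previous bound suffices. Otherwise, at least $\sqrt n/2$ iterates stay at distance at least $s/2$ from $\theta_t$, and the regret of the task is at least $s\Gamma\sqrt n/8$. $\square$

\medskip
The next lemma is the usual guarantee of the rule~\eqref{eq:master}, see~\cite{GSvE}.

\begin{lemma}\label{lem:master}
Every expert of UMS satisfies $\sum_k[r_k^e-\eta_e(r_k^e)^2]\le\eta_e^{-1}\log(1/\pi_e)$.
\end{lemma}

\noindent{\it Proof:} we have $|\eta_er_k^e|\le2C\Gamma\eta_e\le1/2$, so all weights are positive. By~\eqref{eq:master}, $\sum_e\eta_eW_k^er_k^e=0$. Hence $\sum_eW_k^e$ is constant, and $W_{N+1}^e\le1$. Take logarithms and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. $\square$

\medskip
\noindent{\it Proof of Proposition~\ref{prop:ums}:} the left-hand side equals $-\sum_kq_k(\theta_{t(k)})$. For both types, $H_k\succeq2\eta_eg_kg_k^\top$ and $1/\eta_e\le2K$. So Lemma~\ref{lem:master} gives
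\begin{equation}\label{eq:n1}
-\sum_kq_k(\phi_k)\le2K\log(1/\pi_e).
\end{equation}

Let $U^*=(\bar\theta,\theta_1-\bar\theta,\dots,\theta_T-\bar\theta)$ and $\zeta_k=\nabla q_k(\phi_k)$, and put $\Sigma_k=P_kA_k^{-1}P_k^\top$. Then $P_kU^*=\theta_{t(k)}$. As $q_k$ is quadratic,
\begin{align*}
2[q_k(\phi_k)-q_k(\theta_{t(k)})]&=2\langle P_k^\top\zeta_k,U_k-U^*\rangle-\|P_k(U_k-U^*)\|^2_{H_k}\\
&=\|U_k-U^*\|^2_{A_{k-1}}-\|\tilde U_{k+1}-U^*\|^2_{A_k}+\|\zeta_k\|^2_{\Sigma_k}.
\end{align*}
The point $U_k$ is the projection of $\tilde U_k$ on a convex set containing $U^*$, so $\|U_k-U^*\|_{A_{k-1}}\le\|\tilde U_k-U^*\|_{A_{k-1}}$. Telescoping and bounding $\|U^*\|_{A_0}^2$, we obtain
\begin{equation}\label{eq:n2}
2\sum_k[q_k(\phi_k)-q_k(\theta_{t(k)})]\le K+\frac{T\sigma^2\Gamma^2n}{Kx}+\sum_k\|\zeta_k\|^2_{\Sigma_k}.
\end{equation}

Now $\zeta_k=g_k+H_k(\phi_k-\hat\theta_k)$. For type E, $\zeta_k$ is $g_k$ times a number of absolute value at most $1+2\kappa$. For type S, $\|\zeta_k\|\le(1+2\kappa)\Gamma$; moreover all $d\times d$ blocks of $A_k$ are multiples of $I$, and hence so is $\Sigma_k$. In both cases,
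\begin{equation}\label{eq:n3}
\|\zeta_k\|^2_{\Sigma_k}\le(1+2\kappa)^2\frac Kd\tr(\Sigma_kH_k)\le(1+2\kappa)^2\frac Kd\log\frac{\det A_k}{\det A_{k-1}}.
\end{equation}
The last step uses $\tr(\Sigma_kH_k)=\tr(I-A_k^{-1}A_{k-1})$ and $1-u\le-\log u$.

Finally, $\det A_N$ is at most the product of the determinants of its diagonal blocks (Fischer's inequality). These blocks are $\frac K{C^2}I+\sum_kH_k$ and, for each $t$, $\frac{n\Gamma^2}{Kx}I+\sum_{k:t(k)=t}H_k$. For both types, $\tr H_k\le d\Gamma^2/K$. The inequality of arithmetic and geometric means, applied to the eigenvalues of each block, gives
\begin{equation}\label{eq:n4}
\frac1d\log\frac{\det A_N}{\det A_0}\le\log\left(1+\frac{C^2\Gamma^2N}{K^2}\right)+T\log(1+x).
\end{equation}
Combine~\eqref{eq:n1}--\eqref{eq:n4}. $\square$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:curved}:} Lemma~\ref{lem:master} gives $\sum_kr_k^0\le(1+4\log2)C\Gamma\sqrt N\le4C\Gamma\sqrt N$. Adding Theorem~\ref{thm:main}(i) for the linear losses of expert $0$ bounds $\tilde R(\theta_1^T)$, and proves~\eqref{eq:ums1}.

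For~\eqref{eq:ums2}, put
\[
z=\sigma\Gamma\sqrt n/K,\qquad Z=C\Gamma\sqrt N/K,\qquad\mathcal L=\log(1+Z+Tz).
\]
Note that $Tz^2\le Z^2$. If $Z<1$, use~\eqref{eq:ums1} and the inequality $z\le\psi(z)+z^2/2$, which follows from~\eqref{eq:psibounds}. We get
\[
R(\theta_1^T)\le K(Tz+15Z)\le TK\psi(z)+15.5KZ\le TK\psi(z)+23K\mathcal L.
\]

Now let $Z\ge1$. Since $\kappa\le1/4$, we have $Z\le\sqrt N/4$ and $z\le\sqrt n/4$. The minimizer in~\eqref{eq:psi} thus satisfies $x^*\le n$; we set $x^*=0$ if $z=0$. So UMS contains an expert $e$ of the right type whose parameters $K',x$ satisfy
\[
K\le K'\le(1+\varepsilon)K,\qquad x^*\le x\le\max\{1/T,(1+\varepsilon)x^*\}.
\]
Its curvature is at most $\mu$. By Assumption~\ref{asm:curv}, $R(\theta_1^T)$ is at most the left-hand side of Proposition~\ref{prop:ums} for this expert. Also, $T\log(1+x)\le1+(1+\varepsilon)T\log(1+x^*)$. Using $K'\le2K$ and $(1+2\kappa)^2\le9/4$ in the remainder, we obtain
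\[
R(\theta_1^T)\le(1+\varepsilon)^2(1+2\kappa)^2TK\psi(z)+K\left[\frac{13}4+\frac94\log(1+Z^2)+4\log\frac1{\pi_e}\right].
\]
Here $\mathcal L\ge\log2$, so the first two terms in the bracket sum to at most $10\mathcal L$. Moreover, $Tx\le2(1+Tz+Z^2)\le2(1+Z+Tz)^2$. Therefore
\[
\log\frac1{\pi_e}\le\log\frac{16}{\varepsilon^2}+\log Z+\log(Tx)\le\left(8+3\log\frac1\varepsilon\right)\mathcal L,
\]
which proves~\eqref{eq:ums2}. $\square$

\medskip
The lower bounds rest on one random task.

\begin{lemma}\label{lem:task}
Let $0<2s\le r\le C$. There are random losses $\ell_1,\dots,\ell_n$ satisfying Assumptions~\ref{asm:lip} and~\ref{asm:curv}, on which every learner has nonnegative expected loss, and a random point $m$ with $\|m\|\le r$, $\mathbb E\|m\|^2\le s^2$ and
\[
-\mathbb E\sum_{i=1}^n\ell_i(m)\ge\left(1-\frac{s^2}{(r-s)^2}\right)(1-2\kappa)^2\,\Psi(s\Gamma\sqrt n).
\]
For type S with $d\ge2$, and any $s\in(0,C]$, this holds with $\|m\|=s$ and without the first factor.
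\end{lemma}

\noindent{\it Proof:} put $\Gamma_0=(1-2\kappa)\Gamma$ and $\lambda_i=\lambda+\mu\lceil i/D\rceil$. Choose $\lambda>0$ such that $\sum_{i=1}^n\Gamma_0^2/\lambda_i^2=s^2$. This is possible by continuity, since $\mu s<\Gamma_0$.

Let $e_1,e_2,\dots$ cycle through the canonical basis. Put $Q_i=\mu I$ for type S and $Q_i=\mu e_ie_i^\top$ for type E. Then $e_i$ is an eigenvector of $M_i=\lambda I+\sum_{j\le i}Q_j$, with eigenvalue $\lambda_i$. Let $\xi_i$ be independent uniform signs. Starting from $m_0=0$, define $\chi_i=\mathbf 1\{\|m_{i-1}\|\le r-s\}$ and
\begin{align*}
\ell_i(u)&=\chi_i\xi_i\Gamma_0\langle e_i,u-m_{i-1}\rangle+\tfrac12\|u-m_{i-1}\|^2_{Q_i},\\
m_i&=m_{i-1}-\chi_i\xi_i\Gamma_0e_i/\lambda_i.
\end{align*}
Take $m=m_n$. Each step has length at most $s$, so $\|m_i\|\le r$. As $(m_i)$ is a martingale, $\mathbb E\|m_i\|^2=\sum_{j\le i}\mathbb E[\chi_j]\Gamma_0^2/\lambda_j^2\le s^2$. Markov's inequality then gives $\mathbb E[\chi_i]\ge1-s^2/(r-s)^2$.

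On $\Theta$, the gradient $g$ of $\ell_i$ has norm at most $\Gamma_0+2\mu C=\Gamma$. For type E it is parallel to $e_i$. Thus $Q_i\succeq H(g)$ for both types, and the two assumptions hold. The sign $\xi_i$ is independent of the past and of the learner's decision at round $i$, so the learner's expected loss is nonnegative.

Completing the square gives, by induction on $i$,
\[
\frac\lambda2\|u\|^2+\sum_{j\le i}\ell_j(u)=\frac12\|u-m_i\|^2_{M_i}-\sum_{j\le i}\frac{\chi_j\Gamma_0^2}{2\lambda_j}.
\]
Evaluate this at $i=n$ and $u=m$, and take expectations:
\begin{align}
-\mathbb E\sum_i\ell_i(m)&=\sum_i\mathbb E[\chi_i]\left(\frac{\lambda\Gamma_0^2}{2\lambda_i^2}+\frac{\Gamma_0^2}{2\lambda_i}\right)\nonumber\\
&\ge\left(1-\frac{s^2}{(r-s)^2}\right)\left[\frac{\lambda s^2}2+\sum_i\frac{\Gamma_0^2}{2\lambda_i}\right].\label{eq:value}
\end{align}

If $\mu=0$, the bracket equals $s\Gamma\sqrt n$. Otherwise, put $x=n\mu/(D\lambda_1)=n\Gamma^2/(K\lambda_1)$ and $z=s\Gamma\sqrt n/K$. Since $\lambda_i\le\lambda_1+\mu(i-1)/D$, comparison with an integral gives $\sum_i1/\lambda_i\ge(D/\mu)\log(1+x)$. Also, $\mu/\lambda_1\le\mu s/\Gamma_0\le2\kappa$, so $\lambda\ge(1-2\kappa)\lambda_1$. The bracket in~\eqref{eq:value} is therefore at least
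\[
(1-2\kappa)^2\frac K2\left[\frac{z^2}x+\log(1+x)\right]\ge(1-2\kappa)^2K\psi(z).
\]

For type S with $d\ge2$, take instead $\chi_i=1$ and a unit vector $e_i$ orthogonal to $m_{i-1}$, chosen as a function of the past. Then $\|m_i\|\le\|m_n\|=s$, and the same computation applies. $\square$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:lower}:} it suffices to bound from below the expected regret on a random instance. We use two instances.

In the first, the tasks are independent copies of the task in Lemma~\ref{lem:task}, and $\theta_t$ is the corresponding point $m$. Then $\sigma^2\le\frac1T\sum_t\|\theta_t\|^2$. This instance is only needed for $s>0$. In the second, one task of length $nT$ is cut into $T$ pieces, and all $\theta_t$ equal $m$. Then $\sigma=0$.

For (i), apply the lemma with the pair $(s/3,s)$ in the first instance and $(C/3,C)$ in the second. By concavity, $\Psi(B/3)\ge\Psi(B)/3$. Since $\frac34\cdot\frac14\cdot\frac13=\frac1{16}$, the two instances give $T\Psi(s\Gamma\sqrt n)/16$ and $\Psi(C\Gamma\sqrt{nT})/16$. Take their average.

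For (ii), use the last claim of the lemma, with $s$ in the first instance and $C$ in the second.

For (iii), use the first instance with the pair $(s',C)$, where $0<s'<s$. On the event $\frac1T\sum_t\|\theta_t\|^2>s^2$, replace all the predictors by $0$. This changes the regret by at most $C\Gamma nT$. By the law of large numbers, the probability of this event tends to $0$. Divide by $T$, let $T\to\infty$, and then let $s'\to s$. $\square$

\section{Conclusion}

The initialization and the step size of OGA can be learned from last iterates and gradient norms alone, with the optimal leading term, even when $\Gamma$ is unknown. With a different within-task strategy, one learner attains the minimax rate for Lipschitz, strongly convex and exp-concave losses at once. Two limitations remain for curved losses: UMS uses $\Gamma$, and our upper and lower leading constants agree only when $\kappa$ and $\varepsilon$ are small (and $\sigma/C$ too, for type E or $d=1$). It would also be interesting to extend the stack rule to the prior and the learning rate of exponentially weighted aggregation.

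\end{document}
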